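# Ensemble Sampling with Constant-Variance Perturbations Has Linear Regret for κ² Rounds in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what Generalized Linear Model Ensemble Sampling (GLM-ES) pays for perturbing every reward with the same variance. Let $T$ be the number of rounds and $1/\kappa$ a lower bound on the reward variances of the arms. Our main result is a six-dimensional logistic bandit with constant gaps on which GLM-ES has regret $\Omega(T)$ at $T=\Theta(\kappa^2)$, although $\widetilde{\mathcal O}(\sqrt T)$ is attainable there. Under the usual tuning, this holds for every warm-up length and every ensemble size above $C\log T$. The cause is over-exploration that sustains itself: the noise added on pulls of bad arms produces further pulls of bad arms. For long horizons we prove a lower bound of $\Omega(\sqrt{\kappa T})$. New upper bounds show that both the horizon $\kappa^2$ and the factor $\sqrt\kappa$ are sharp up to logarithms. The previous analysis gave a factor $\kappa^{5/2}$.

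## 1 Introduction

In a generalized linear bandit, the mean reward of an arm is a known increasing function of a linear score. The derivative of this function is the reward variance, and its smallest value $1/\kappa$ can be exponentially small in the norm of the parameter. Early regret bounds were proportional to $\kappa$ (Filippi et al., 2010). In logistic bandits, optimistic algorithms now achieve $\widetilde{\mathcal O}(d\sqrt T+\kappa d^2)$ in dimension $d$ (Faury et al., 2020; Abeille et al., 2021).

Ensemble sampling (Lu and Van Roy, 2017) explores by fitting several models to noisy copies of the data and following a random one in each round. Sun, Wang and Xu (2025) introduced GLM-ES and proved a regret bound of $\widetilde{\mathcal O}(d^{3/2}\sqrt T+d^4)$. One of their contributions is that a single noise variance suffices, whereas Janz et al. (2024) scale each perturbation by an estimate of the reward variance. The two methods have the same leading term when $\kappa$ is treated as a constant. Following $\kappa$ through the proof of Sun et al., however, gives $\widetilde{\mathcal O}(\kappa^{5/2}d^{3/2}\sqrt T+\kappa^7d^4)$.

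We ask how much of this dependence belongs to the algorithm. Our contributions are the following.

- We construct a six-dimensional logistic bandit on which GLM-ES spends a constant fraction of its first $\Theta(\kappa^2)$ rounds on arms that almost never pay. A longer warm-up, a larger ensemble and freshly drawn perturbations all fail to prevent this (Theorem 1).
- We prove that the leading term of the regret is $\Omega(\sqrt{\kappa T})$, already with four arms in the plane. This also holds under the exact assumptions of Sun et al. (Theorem 2).
- We prove upper bounds $\widetilde{\mathcal O}(d^{3/2}\sqrt{\kappa T}+\kappa^3d^4)$ and $\widetilde{\mathcal O}(\kappa d^{3/2}\sqrt T)$ for two choices of warm-up. They show that both lower bounds have the right exponent of $\kappa$ (Theorem 3).

## 2 Related Work

**Randomized Exploration.** Kveton et al. (2020) proposed GLM-FPL, which redraws constant-variance reward noise in every round, and analyzed it for arms along the coordinate axes. Janz et al. (2024) obtained a leading term free of $\kappa$ with variance-scaled noise, and found in experiments that the scaling helps. See Perneczky et al. (2026) for a correction to the argument. In linear bandits, Lee and Oh (2024) and Janz et al. (2026) proved $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ regret for ensemble sampling. Hwang and Oh (2026) reduced the ensemble size by refreshing the perturbations.

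**Lower Bounds.** Linear regret is known for ensembles of at most $d/2$ models (Janz et al., 2026), for Thompson sampling without inflation in high dimension (Hamidi and Bayati, 2020), and for reward perturbation outside generalized linear models (Janz et al., 2024). Dong et al. (2019) give logistic bandits that are hard for every algorithm. Our main example is well specified, has fixed dimension, and is easy for other algorithms. We know of no earlier lower bound of this kind for reward perturbation.

**Techniques.** To handle adaptivity, Lee and Oh (2024) take a union bound over pull counts, and Janz et al. (2026) use the fact that all models share one variance clock. Lemma 1 is a matrix version of these ideas. It pads a martingale to a fixed variance, as in proofs of martingale central limit theorems (e.g., Bolthausen, 1982). The construction and Lemmas 2 and 3 are the new parts of the main proof. Theorem 3 sharpens the self-concordance argument of Janz et al. (2024) and Sun et al. (2025).

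## 3 Problem Setting

The arm set $\mathcal X$ is a fixed finite subset of the unit ball of $\mathbb R^d$. Pulling $X_t$ yields a reward $Y_t$ from a natural exponential family with parameter $X_t^\top\theta^*$ and mean $\mu(X_t^\top\theta^*)$. With $X^*$ an optimal arm, the regret is
$$R(T)=\sum_{t=1}^T\big(\mu(X^{*\top}\theta^*)-\mu(X_t^\top\theta^*)\big).$$

**Assumption 1.** On $\mathbb R$ we have $0<\dot\mu\le1$ and $|\ddot\mu|\le\dot\mu$. Moreover, $\|\theta^*\|\le S$, and $\dot\mu(x^\top\theta^*)\ge1/\kappa$ for all $x\in\mathcal X$.

The lower bounds use the links
$$\mu_\rho(u)=\frac1{1+e^{-u}}+\rho u,\qquad\rho\in\{0,1/\kappa\}.$$
The reward is the sum of a Bernoulli variable with mean $\mu_0(u)$ and an independent $\mathcal N(\rho u,\rho)$ variable. The case $\rho=0$ is the logistic bandit. Sun et al. assume that $\dot\mu$ is bounded below on all of $\mathbb R$, and the case $\rho=1/\kappa$ meets their assumptions with $\dot\mu_{\min}=1/\kappa$.

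**Notations.** Unmarked norms are Euclidean or operator norms, and $\|x\|_A^2=x^\top Ax$. We write $V_t=\sum_{l\le t}X_lX_l^\top$ and $y_t=\sum_{l\le t}Y_lX_l$. The $\sigma$-algebra $\mathcal F_t$ contains everything up to the end of round $t$. The letters $c,C$, with or without subscripts, denote positive universal constants.

## 4 Ensemble Sampling with Constant-Variance Perturbations

The parameters are the ensemble size $m$, the regularization $\lambda>0$, the noise level $\sigma>0$, the weight $\nu\ge0$ of the initial perturbation, and the warm-up length $0\le\tau\le T$. Sun et al. take $\nu=\lambda\kappa$. We leave $\nu$ free so that the main lower bound does not depend on this choice.

Model $j\in[m]$ draws $Z_0^j\sim\mathcal N(0,\sigma^2I)$ at the start and $Z_t^j\sim\mathcal N(0,\sigma^2)$ at the end of round $t$. All draws are independent. Put
$$\xi_t^j=\sqrt\nu\,Z_0^j+\sum_{l\le t}Z_l^jX_l,\qquad G_t=\nu I+V_t.$$
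The estimate $\theta_t^j$ minimizes the perturbed regularized negative log-likelihood, so it solves
$$\lambda\theta+\sum_{l\le t}\mu(X_l^\top\theta)X_l=y_t+\xi_t^j.\tag{1}$$

**Algorithm Design.**

1. In the first $\tau$ rounds, pull a deterministic sequence of arms satisfying
$$V_\tau\succeq\frac{\tau}{2d}\,xx^\top\quad\text{for all }x\in\mathcal X.\tag{2}$$
The rounded G-optimal design of Sun et al. has this property, as does the empty warm-up.
2. In each round $t>\tau$, draw $j_t$ uniformly from $[m]$ and pull an arm maximizing $x^\top\theta_{t-1}^{j_t}$. Ties are broken by any fixed rule.

## 5 Theoretical Analysis

Throughout, let $\Gamma=\sigma\sqrt{\nu+T}/\lambda$ and $L=\log(\kappa+T+\Gamma)$.

### 5.1 Linear Regret of GLM-ES

**Theorem 1 (Linear Regret).** There are $c,C$ such that the following holds for both values of $\rho$. Suppose that $\kappa\ge C$, $m\ge CL$, and
$$\min\{\nu+\tau,\,T\}\ge C(1+\lambda)^2(1+\sigma^{-2})L^4,\qquad T\le c\sigma^2\kappa^2,\qquad\rho T\le c\lambda.\tag{3}$$
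Then there is an instance with link $\mu_\rho$, dimension $d=6$ and $\mathcal O(\Gamma^{3/2})$ arms on which, with probability at least $1-1/T$,
$$R(T)\ge c\min\{1,\sigma^2/\lambda\}\,T.$$
The instance satisfies Assumption 1 with $S=3\log\kappa$, and it does not depend on $m$ or $\tau$.

The proof is in Appendices A and B.

**Remark 1 (Separation).** Take the logistic link, $\nu=\lambda\kappa$ and $T=\lfloor c\kappa^2\rfloor$. Let $1\le\lambda\le\sigma^2$ be at most polylogarithmic in $T$. For large $\kappa$, condition (3) holds for every $\tau$, and the instance has constant gaps and $\widetilde{\mathcal O}(T^{3/4})$ arms. The regrets on it compare as follows.

| Algorithm | Regret |
|---|---|
| OFULog (Abeille et al., 2021, Theorem 1) | $\widetilde{\mathcal O}(\sqrt T+\kappa)=\widetilde{\mathcal O}(\sqrt T)$ |
| UCB1, ignoring the features (Auer et al., 2002) | $\widetilde{\mathcal O}(T^{3/4})$ |
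| GLM-ES, any $\tau$ and any $m\ge CL$ | $\Omega(T)$ |

Reducing $\sigma$ by a constant factor changes only the constants. Theorem 1 also holds if all perturbations are redrawn in every round, so it covers ridge-regularized GLM-FPL (Appendix A.3).

**Remark 2 (Mechanism).** Informally, the instance has one good arm with mean $v$, and many bad arms with mean $2/\kappa$ placed on small three-dimensional spheres. After $t$ bad pulls, a model carries noise of size $a=\sigma\sqrt t$. This swamps the roughly $t/\kappa$ real successes and drives the model to distance $a/\lambda$ from the origin.

At that distance, only past pulls within angle $\sqrt{\lambda/a}$ of the model's favorite bad arm have much effect on it. About $a/v$ such pulls are needed to make it prefer the good arm.

But every bad pull adds new noise, so the favorite arm performs a random walk on its sphere. Random walks in three dimensions are transient, and only about $\lambda a/\sigma^2$ past pulls lie near the current position. When $v\ll\sigma^2/\lambda$, this is too few, however large $t$ is within the range of the theorem.

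### 5.2 Lower Bound on the Leading Term

**Theorem 2 (Leading Term).** There are $c,C$ such that the following holds for both values of $\rho$. Suppose that $\kappa\ge C$, $m\ge CL$, $\sigma^2\ge L$, $T\ge C\sigma^2\kappa$, and
$$\max\{\lambda\kappa,\ \sigma^2L,\ \lambda^2L\}\le\nu+\tau\le c\kappa T/L^2.$$
Then there is a four-armed instance with link $\mu_\rho$ and $d=2$, satisfying Assumption 1 with $S=2\log\kappa$, on which $R(T)\ge c\sigma\sqrt{\kappa T}$ with probability at least $1-1/T$.

The proof is in Appendix C.

**Remark 3.** For large $T$, the conditions include the noise level, regularization and warm-up prescribed by Sun et al. They also allow $\lambda$ as large as $\kappa/L$ when $\nu=\lambda\kappa$. Such regularization weakens Theorem 1, but it still leaves regret $\Omega(T^{3/4})$ at $T=\Theta(\kappa^2)$.

### 5.3 Regret Upper Bounds for GLM-ES

**Theorem 3 (Upper Bound).** Let Assumption 1 hold. Let $T\ge\max\{2,d\}$, $\delta\in(0,1/4)$, $m\ge2000d\log(T/\delta)$ and $\ell=\log(mT/\delta)$. Take $\lambda\ge1$, $\nu=\lambda\kappa\ge80$ and $\sigma\ge80(\sqrt{3d\ell}+S\sqrt{\lambda/\kappa})$. Define
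$$\tau_0=288\,\sigma^2d^2\kappa^2\ell,\qquad\tau_1=10^6\kappa d\ell\,\tau_0,\qquad\dot\mu_*=\dot\mu(X^{*\top}\theta^*).$$
If $\tau\ge\tau_0$, then with probability at least $1-4\delta$,
$$R(T)\le2S\tau+C\sigma d\ell\sqrt{\kappa\dot\mu_*T}+\frac{e^2\tau_0T}{\tau}\,\mathbb 1\{\tau<\tau_1\}.$$

The proof is in Appendix D.

**Remark 4 (Sharpness).** Take $\lambda=80$ and $\sigma=\widetilde\Theta(\sqrt d)$, with $S$ at most logarithmic. The warm-up lengths $\lceil\tau_1\rceil$ and $\lceil\sqrt{\tau_0T}\rceil$, truncated at $T$, give respectively
$$\widetilde{\mathcal O}\big(d^{3/2}\sqrt{\kappa T}+\kappa^3d^4\big)\qquad\text{and}\qquad\widetilde{\mathcal O}\big(\kappa d^{3/2}\sqrt T\big).$$
By Theorem 2, the factor $\sqrt\kappa$ in the first bound cannot be lowered. By Theorem 1, neither can the factor $\kappa$ in the second. In fixed dimension $d\ge6$, this tuning of GLM-ES therefore needs $\widetilde\Theta(\kappa^2)$ rounds before its worst-case regret in logistic bandits becomes sublinear.

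## 6 Conclusion

Using one noise variance for all rewards costs a factor $\sqrt\kappa$ in the long run. In logistic bandits, it also causes linear regret up to horizon $\kappa^2$, where optimistic algorithms already have regret $\widetilde{\mathcal O}(\sqrt T)$.

Our bounds do not match at intermediate horizons, between $\kappa^2$ and $\kappa^5$. We do not claim that dimension six is minimal. The constants in Theorem 1 are far from optimized, and we have not measured the effect at practical problem sizes.

## Appendix A. Proof of Linear Regret of GLM-ES

### A.1 Preliminary Analysis

**Constants.** Let $q=1/400$, and let $\epsilon\le q/2000$ be a small universal constant fixed in Step 2 below. The constants $C_1,C_2$ depend only on $q$ and $\epsilon$. We then choose $c_0\le1/8$ small, and finally the constants $C,c$ of the theorem. Put
$$v=c_0\min\{1,\sigma^2/\lambda\},\qquad N_t=\nu+t,\qquad a_t=\sigma\sqrt{N_t},\qquad n^*=\frac{(C_2+12)(1+\lambda)L}{v}.$$
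Condition (3) implies $\kappa\ge\sqrt C\lambda/\sigma^2$. For $C$ large and $\tau\le t\le T$, we therefore have
$$v\ge4/\kappa,\qquad\sqrt C(1+\lambda)L^2\le a_t\le\lambda\Gamma,\qquad\min\{N_t,T\}\ge8n^*/q.\tag{4}$$

**The instance.** Number the coordinates $0,\dots,5$. A bar denotes restriction to coordinates $1,\dots,5$. Let $\mathbf 1\in\mathbb R^5$ be the all-ones vector. Let $\mathcal W$ be a $\Gamma^{-1/2}$-net of the unit sphere of $\mathbf 1^\perp\subset\mathbb R^5$, with $|\mathcal W|=\mathcal O(\Gamma^{3/2})$.

The good arm is $e_0$. The bad arms have coordinate $0$ equal to zero, and we regard them as vectors in $\mathbb R^5$. They form five clusters
$$\mathcal B_i=\{(1-\epsilon)e_i+\epsilon w:\ w\in\mathcal W\},\qquad i\in[5].$$
Every $x\in\mathcal B_i$ satisfies
$$\|x\|\le1,\qquad\mathbf 1^\top x=1-\epsilon,\qquad\|x-e_i\|\le2\epsilon,\qquad\|xx^\top-e_ie_i^\top\|\le4\epsilon.\tag{5}$$

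Set $\theta_0^*=\mu_0^{-1}(v)$ and $\bar\theta^*=\mu_0^{-1}(2/\kappa)\mathbf 1/(1-\epsilon)$. Assumption 1 holds, and every bad arm has gap at least $v-2/\kappa\ge v/2$.

Let $n_0(t)$ count the pulls of $e_0$ up to round $t$, and let $n_i(t)$ count those in $\mathcal B_i$. With $\Lambda_t=\lambda I+\rho\bar V_t$, equation (1) splits into
$$\Lambda_t\bar\theta+\sum_{l\le t:\,X_l\text{ bad}}\mu_0(X_l^\top\bar\theta)X_l=\bar y_t+\bar\xi_t^j,\tag{6}$$
$$(\lambda+\rho n_0(t))\theta_0+n_0(t)\mu_0(\theta_0)=y_{t,0}+\xi_{t,0}^j.\tag{7}$$
Taking $c\le\epsilon$ gives $\lambda I\preceq\Lambda_t\preceq(1+\epsilon)\lambda I$.

For $x=(1-\epsilon)e_i+\epsilon w$ with a unit vector $w\perp\mathbf 1$, and for a matrix $\Lambda$, define
$$\psi(x)=w-\frac{x^\top w}{1-\epsilon}\mathbf 1,\qquad E(x,\Lambda)=\operatorname{span}\{x,\Lambda\psi(x)\}.$$
Note that $x^\top\psi(x)=0$, and that $E(x,\Lambda)$ has codimension at least three in $\mathbb R^5$.

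**A counting inequality.** Let $I_l\in\{0,1\}$ be adapted, with conditional means $p_l$. Over a fixed interval, each of
$$\sum I_l\le2\sum p_l+s,\qquad\sum I_l\ge\tfrac12\sum p_l-s\tag{8}$$
fails with probability at most $e^{-s}$. This follows from Markov's inequality, since the conditional expectation of $e^{\pm I_l}$ is at most $\exp((e^{\pm1}-1)p_l)$.

### A.2 Technical Lemmas

Let $\mathcal G_0$ be the trivial $\sigma$-algebra. For $l\ge1$, let $\mathcal G_l$ contain everything that happens before $(Z_l^j)_j$ is drawn, including $X_l$ and $Y_l$. Let $U^1,\dots,U^m$ be independent standard Gaussian vectors, independent of the run.

**Lemma 1 (Gaussian Completion).** Fix $t\le T$ and a deterministic matrix $M\succeq\nu I$. There are random vectors $\Xi^1,\dots,\Xi^m$ with the following properties.

- (a) On $\{G_t\preceq M\}$, we have $\Xi^j=\xi_t^j+\sigma(M-G_t)^{1/2}U^j$.
- (b) They are independent, each with law $\mathcal N(0,\sigma^2M)$.
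- (c) For $1\le l\le t$, they are independent and Gaussian given $\mathcal G_l$. On $\{G_{l-1}\preceq M\}$, their conditional covariance is $\sigma^2(M-G_{l-1})$.

The next lemma will show that past pulls cannot anticipate the present position of many models at once.

**Lemma 2 (Few Models Are Anticipated).** In the setting of Lemma 1, let $k_1,\dots,k_t$ be random functions from $\mathbb R^d$ to $[0,1]$. Suppose that for each $l$ there are deterministic $s(l)\in\{0,\dots,t\}$ and $b_l$ such that $k_l$ is $\mathcal G_{s(l)}$-measurable and
$$\mathbb E[k_l(\Xi^j)\mid\mathcal G_{s(l)}]\le b_l\quad\text{for all }j.$$
Let $b>0$ satisfy $b\ge\sum_lb_l$. With probability at least $1-e^{-qm}$, fewer than $qm$ models have $\sum_lk_l(\Xi^j)>e^2b/q$.

The last lemma is deterministic. It says that a model can give low scores to all bad arms only if many past pulls are closely aligned with its perturbation.

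**Lemma 3 (Cost of Correcting a Model).** Let $x_1,\dots,x_n$ be bad arms, with $n\le T$. Let $\lambda I\preceq\Lambda\preceq(1+\epsilon)\lambda I$ and $12(1+\lambda)L^2/q\le a\le\lambda\Gamma$. For $\theta\in\mathbb R^5$, put $\zeta=\Lambda\theta+\sum_l\mu_0(x_l^\top\theta)x_l$. Suppose that for some $i\in[5]$,
$$\zeta_i\ge qa/2,\qquad\zeta_{i'}\le-qa/2\ \text{ for }i'\ne i,\qquad\|\zeta\|\le11a.$$

- (a) Every maximizer of $x^\top\theta$ over the bad arms lies in $\mathcal B_i$.
- (b) Suppose this maximum is at most $\log(8v)$. If $\|z-\zeta\|\le11\lambda$ and $\|\Lambda'-\Lambda\|\le\lambda/\Gamma$, then
$$\sum_{l=1}^n\exp\Big(-\frac{\operatorname{dist}(z,E(x_l,\Lambda'))^2}{C_1\lambda a}\Big)\ge\frac{qa}{240v}.$$

### A.3 Regret Analysis

*Proof of Theorem 1.* Steps 1–3 define three events, each failing with probability at most $1/(3T)$. Step 4 is a deterministic induction on their intersection.

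**Step 1: rewards.** Apply (8) to the Bernoulli parts of the rewards. Since $\rho T\le\lambda$, the Gaussian parts contribute to $y_t$ a drift of norm at most $\lambda L$, plus a term with $\sqrt\lambda$-sub-Gaussian coordinates. A union bound gives, for a large enough $C_2$ and all $t\le T$,
$$y_{t,0}\le2vn_0(t)+C_2(1+\lambda)L,\qquad\|\bar y_t\|\le4t/\kappa+C_2(1+\lambda)L.\tag{9}$$
By (3), $t/\kappa\le\sqrt c\,a_t$. Together with (4), this gives $\|\bar y_t\|\le qa_t/4$ for $t\ge\tau$.

**Step 2: perturbations.** The matrix $G_t$ is block diagonal, with blocks of sizes one and five. Fix a set $\mathcal M$ of $e^{\mathcal O(L)}$ such matrices $M\succ\nu I$, so that every possible $G_t$ has some $M\in\mathcal M$ with
$$G_t\preceq M\preceq G_t+\epsilon\Gamma^{-2}I.\tag{10}$$
Fix also a $\lambda$-net $\mathcal Y$ of the ball of radius $\lambda\Gamma$ in $\mathbb R^5$, of size $e^{\mathcal O(L)}$. Call $M$ *$t$-balanced* if $\|\bar M-D\|\le5\epsilon N_t$ for some diagonal $D$ with entries in $[qN_t/4,N_t]$.

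Fix $t\in[\tau,T)$, a $t$-balanced $M\in\mathcal M$, and $y\in\mathcal Y$. Take the vectors $\Xi^j$ from Lemma 1. Define
$$\mathcal R_i=\{z:\ z_0\le0,\ \ z_i\ge qa_t,\ \ z_{i'}\le-qa_t\text{ for }i'\in[5]\setminus\{i\},\ \ \|\bar z\|\le10a_t\}.$$
If $\bar M=D$, the coordinates of $\Xi^j$ are independent, and those of $\bar\Xi^j$ have standard deviations in $[10qa_t,a_t]$. In that case
$$\mathbb P(\Xi^j\in\mathcal R_i)\ge\tfrac12\big(0.46^5-\mathbb P(\chi_5^2>100)\big)>0.0102.$$
In general $\|D^{-1/2}\bar MD^{-1/2}-I\|\le20\epsilon/q$, so the law changes by $\mathcal O(\epsilon/q)$ in total variation. We fix $\epsilon$ small enough that the probability remains at least $0.01=4q$.

Next, put $\omega=C_1\lambda a_t$ and $\Lambda'=\lambda I+\rho(\bar M-\nu I)$. Let $g_l=\max\{0,\ q(t-l)/4-2n^*\}$, and define
$$k_l(z)=I_l\exp\big(-\operatorname{dist}(\bar z+y,E(X_l,\Lambda'))^2/\omega\big).$$
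For $l\le\tau$, the variable $I_l$ indicates that $X_l$ is bad. For $l>\tau$, it indicates that $X_l$ is bad, $G_{l-1}\preceq M$, and $\bar M-\bar G_{l-1}\succeq g_lI$. When $I_l=0$ we set $k_l=0$.

If $Z$ is Gaussian in $\mathbb R^5$ with any mean and with covariance at least $\sigma^2gI$, and $\dim E\le2$, then
$$\mathbb E\exp\big(-\operatorname{dist}(Z,E)^2/\omega\big)\le(1+2\sigma^2g/\omega)^{-3/2}.\tag{11}$$
To see this, split off an independent $\mathcal N(0,\sigma^2gI)$ summand and integrate over three orthogonal directions in $E^\perp$.

For $l\le\tau$, the function $k_l$ is deterministic, and $\bar M\succeq(qN_t/8)I$. So in Lemma 2 we can take $s(l)=0$ and $b_l=4\omega/(q\sigma^2N_t)$. For $l>\tau$, Lemma 1(c) allows $s(l)=l$ and $b_l=(1+2\sigma^2g_l/\omega)^{-3/2}$. Hence
$$\sum_lb_l\le\frac{4\omega}{q\sigma^2}+1+\frac{8n^*}q+\int_0^\infty\Big(1+\frac{q\sigma^2s}{2\omega}\Big)^{-3/2}ds\le\frac{9n^*}q+\frac{8\omega}{q\sigma^2}=:b.$$
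The convergence of this integral is where codimension three is used. By the definitions of $v$ and $n^*$,
$$vb\le\big(9(C_2+12)(1+\lambda)L+8C_1c_0a_t\big)/q.$$
Choosing $c_0$ small and then $C$ large, (4) gives $e^2b/q<qa_t/(240v)$.

By Hoeffding's inequality and Lemmas 1(b) and 2, the following hold except with probability $e^{-\Omega(m)}$.

- (i) For each $i$, at least $3qm$ models have $\Xi^j\in\mathcal R_i$.
- (ii) At most $qm$ models have $\|U^j\|>10$.
- (iii) At most $qm$ models have $\sum_lk_l(\Xi^j)\ge qa_t/(240v)$.

There are $e^{\mathcal O(L)}$ triples $(t,M,y)$, and $m\ge CL$. So (i)–(iii) hold for all of them with probability at least $1-1/(3T)$.

**Step 3: model selection.** Define an $\mathcal F_t$-measurable set $J_t^i\subset[m]$ as follows. If $n_0(t)\ge n^*$, it contains the models $j$ for which every maximizer of $x^\top\theta_t^j$ over $\mathcal X$ lies in $\mathcal B_i$. If $n_0(t)<n^*$, it contains those for which every maximizer lies in $\mathcal B_i\cup\{e_0\}$. By (8) and a union bound, for all $i$ and all $\tau\le s\le t\le T$,
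$$\sum_{l=s+1}^t\mathbb 1\{j_l\in J_{l-1}^i\}\ge\frac12\sum_{l=s+1}^t\frac{|J_{l-1}^i|}m-C_2L.\tag{12}$$

**Step 4: induction.** We show that $|J_t^i|\ge qm$ for all $i$ and all $\tau\le t<T$. Assume that this holds at all earlier times from $\tau$ on.

Of the rounds counted on the left of (12), at most $n^*+1$ pull $e_0$. The others pull an arm of $\mathcal B_i$. Thus
$$n_i(t)-n_i(s)\ge\tfrac q2(t-s)-2n^*\qquad(\tau\le s\le t).\tag{13}$$
By (2) and (5), $n_i(\tau)+\epsilon^2\tau\ge e_i^\top V_\tau e_i\ge(1-2\epsilon)^2\tau/12$, so $n_i(\tau)\ge q\tau/2$. Using (4), we obtain
$$n_i(t)\ge\tfrac q2t-2n^*,\qquad\nu+n_i(t)\ge qN_t/4.\tag{14}$$

Choose $M$ as in (10), and choose $y\in\mathcal Y$ with $\|y-\bar y_t\|\le\lambda$. By (5) and (14), $M$ is $t$-balanced, with $D=\operatorname{diag}(\nu+n_i(t))$. By (5) and (13), $\bar M-\bar G_{l-1}\succeq g_lI$ for $\tau<l\le t$. Hence $I_l=1$ for every bad pull.

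Fix $i$. At least $qm$ models satisfy the condition in (i) and are not among the exceptions in (ii) and (iii). Let $j$ be one of them, and write $\theta=\theta_t^j$. Lemma 1(a) gives $\|\Xi^j-\xi_t^j\|\le10\sigma/\Gamma\le10\lambda$.

We apply Lemma 3 to (6), with $a=a_t$, $\Lambda=\Lambda_t$, $\zeta=\bar y_t+\bar\xi_t^j$ and $z=y+\bar\Xi^j$. Its hypotheses hold because $\Xi^j\in\mathcal R_i$ and
$$\|\zeta-\bar\Xi^j\|\le qa_t/4+10\lambda\le qa_t/2,\qquad\|z-\zeta\|\le11\lambda,\qquad\|\Lambda'-\Lambda_t\|\le\rho\Gamma^{-2}\le\lambda/\Gamma.$$
Since $j$ is not an exception in (iii), the conclusion of Lemma 3(b) is false. So the best bad arms have score greater than $\log(8v)$. By Lemma 3(a), they lie in $\mathcal B_i$.

If $e_0$ is a maximizer, then $\theta_0>\log(8v)\ge-L$, and so $\mu_0(\theta_0)\ge4v$. Since $\xi_{t,0}^j\le10\lambda$, (7) and (9) give
$$4vn_0(t)-2\lambda L\le2vn_0(t)+C_2(1+\lambda)L+10\lambda.$$
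This forces $n_0(t)<n^*$. Hence $j\in J_t^i$, which completes the induction.

Inequality (14) now holds at $t=T$, and (4) gives $n_i(T)\ge qT/4$ for each $i$. Every such pull costs at least $v/2$, so $R(T)\ge5qvT/8$. ∎

**Fresh perturbations.** Suppose instead that each round uses a new $\xi\sim\mathcal N(0,\sigma^2G_t)$. Condition on a history for which $G_t$ is $t$-balanced, and use Step 2 with $M=G_t$, $y=\bar y_t$ and $\Xi=\xi$. All the $k_l$ are now known, so the estimate for warm-up pulls applies to every $l$ and gives $\mathbb E\sum_lk_l(\xi)\le b$. By Markov's inequality, the exception in (iii) has probability at most $q$, while $\mathbb P(\xi\in\mathcal R_i)\ge4q$. Steps 3 and 4 then apply with $|J_t^i|/m$ replaced by the corresponding conditional probability.

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma 1 (Gaussian Completion)

The indicator $A_l=\mathbb 1\{G_l\preceq M\}$ is $\mathcal G_l$-measurable and nonincreasing in $l$. Define $\tilde\xi_l^j$ and $\tilde G_l$ like $\xi_l^j$ and $G_l$, with each $X_s$ replaced by $A_sX_s$. Then $\tilde G_l\preceq M$ always. Set
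$$\Xi^j=\tilde\xi_t^j+\sigma(M-\tilde G_t)^{1/2}U^j.$$
This gives (a). For fixed vectors $u_1,\dots,u_m$, let
$$\Phi_l=\prod_{j=1}^m\exp\Big(\mathrm i\,u_j^\top\tilde\xi_l^j-\frac{\sigma^2}2u_j^\top(M-\tilde G_l)u_j\Big).$$
Integrating out the $U^j$ gives $\mathbb E[\exp(\mathrm i\sum_ju_j^\top\Xi^j)\mid\mathcal F_t]=\Phi_t$. Integrating out $(Z_l^j)_j$ gives $\mathbb E[\Phi_l\mid\mathcal G_l]=\Phi_{l-1}$.

The joint characteristic function of the $\Xi^j$ given $\mathcal G_l$ is therefore $\Phi_{l-1}$, which proves (c). Finally, $\mathbb E\Phi_0=\prod_j\exp(-\sigma^2u_j^\top Mu_j/2)$ proves (b). ∎

### B.2 Proof of Lemma 2 (Few Models Are Anticipated)

Let $J$ be a set of $r=\lceil qm\rceil$ models, and assign an index $l_j$ to each $j\in J$. We claim that
$$\mathbb E\prod_{j\in J}k_{l_j}(\Xi^j)\le\prod_{j\in J}b_{l_j}.$$
Choose $j'$ with $s(l_{j'})$ largest, and condition on $\mathcal G_{s(l_{j'})}$. All the functions in the product are then known, and the $\Xi^j$ are conditionally independent. So the factor for $j'$ can be replaced by its bound $b_{l_{j'}}$. Taking expectations and repeating proves the claim.

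Summing over all assignments gives $\mathbb E\prod_{j\in J}\sum_lk_l(\Xi^j)\le b^r$. By Markov's inequality and a union bound over $J$, the probability that some $r$ models all exceed $e^2b/q$ is at most
$$\binom mr\Big(\frac q{e^2}\Big)^r\le\Big(\frac{em}r\cdot\frac q{e^2}\Big)^r\le e^{-qm}.\qquad∎$$

### B.3 Proof of Lemma 3 (Cost of Correcting a Model)

Write $x_l=(1-\epsilon)e_{i_l}+\epsilon w_l$. Put $p_l=\mu_0(x_l^\top\theta)$, $F=\sum_lp_l$ and $F_{i'}=\sum_{l:\,i_l=i'}p_l$. We use repeatedly that $\mu_0(u)\le e^u$ and $Te^{-L}\le1$.

**Size of $\theta$ and $F$.** The map $f:\theta\mapsto\zeta$ is the gradient of a $\lambda$-strongly convex function. At $\theta^\circ=-2L\mathbf 1$, every bad arm has score at most $-L$, so $\|f(\theta^\circ)\|\le5\lambda L+1$. Hence
$$\lambda\|\theta\|\le\lambda\|\theta^\circ\|+\|\zeta-f(\theta^\circ)\|\le11a+10\lambda L+1\le12a.$$
Also $(1-\epsilon)F=\mathbf 1^\top(\zeta-\Lambda\theta)$, which gives $F\le60a$. By (5), for all $i'\in[5]$ and $x\in\mathcal B_{i'}$,
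$$|\zeta_{i'}-\lambda\theta_{i'}-F_{i'}|\le132\epsilon a\le\frac{qa}{12},\qquad\lambda|x^\top\theta-\theta_{i'}|\le24\epsilon a\le\frac{qa}{12}.\tag{15}$$

**Part (a).** For $i'\ne i$, (15) gives $\lambda\theta_{i'}\le-qa/3$. Suppose that $\lambda\theta_i<-qa/6$. Then every arm of $\mathcal B_i$ has score at most $-qa/(12\lambda)\le-L$, so $F_i\le1$. By (15), $\zeta_i<qa/2$, which is a contradiction. Therefore
$$\theta_i-\theta_{i'}\ge\frac{qa}{6\lambda}\qquad(i'\ne i).\tag{16}$$
All clusters use the same net $\mathcal W$, so (a) follows.

**Part (b).** All bad arms now have nonpositive scores. So (15) gives $\lambda\theta_i\le qa/12$, and then $F\ge F_i\ge qa/4\ge1$.

Write the projection of $\theta$ onto $\mathbf 1^\perp$ as $ru$, with $r\ge0$ and $\|u\|=1$. By (16), $qa/(9\lambda)\le r\le12a/\lambda$. Put $\hat x=(1-\epsilon)e_i+\epsilon u$ and $h=\hat x^\top\theta$. Every bad arm $x=(1-\epsilon)e_{i'}+\epsilon w$ satisfies
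$$h-x^\top\theta=(1-\epsilon)(\theta_i-\theta_{i'})+\frac{\epsilon r}2\|u-w\|^2\ge0.\tag{17}$$
Taking $i'=i$ and $\|u-w\|^2\le1/\Gamma$ shows that $h\le\log(8v)+1$. Also $1\le F\le Te^h$. Hence $|h|\le L$.

Let $s_l=h-x_l^\top\theta$, $\pi_l=p_l/F$ and $d_l=\mathbb 1\{i_l\ne i\}+\|u-w_l\|$. Below, $\lesssim$ hides constants that depend only on $q$ and $\epsilon$. From (16), (17) and the definition of $\psi$,
$$d_l^2\lesssim\lambda s_l/a,\qquad\|x_l-\hat x\|+\|\psi(x_l)-\psi(\hat x)\|\lesssim d_l.$$

We have $\theta=r\psi(\hat x)+h\mathbf 1/(1-\epsilon)$. Indeed, both sides have the same projection onto $\mathbf 1^\perp$ and the same inner product with $\hat x$. Since $\zeta=\Lambda\theta+F\sum_k\pi_kx_k$, it follows that
$$\begin{aligned}z-r\Lambda'\psi(x_l)-Fx_l={}&(z-\zeta)+\frac{h\Lambda\mathbf 1}{1-\epsilon}+r(\Lambda-\Lambda')\psi(x_l)\\&+r\Lambda\big(\psi(\hat x)-\psi(x_l)\big)+F\sum_k\pi_k(x_k-x_l).\end{aligned}$$
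The first three terms on the right have norm $\lesssim\lambda L$. The last two have norm $\lesssim a(d_l+\sum_k\pi_kd_k)$. Squaring, averaging over $\pi$ and using $\lambda L^2\le a$ gives a constant $C_1$ with
$$\sum_l\pi_l\operatorname{dist}(z,E(x_l,\Lambda'))^2\le C_1\lambda a\Big(1+\sum_l\pi_ls_l\Big).$$

Put $D_l=\operatorname{dist}(z,E(x_l,\Lambda'))^2/(C_1\lambda a)$. The last inequality says that $\sum_l\pi_l(s_l-D_l)\ge-1$. Using $p_l\le e^{h-s_l}$ and then Jensen's inequality,
$$\sum_le^{-D_l}\ge e^{-h}F\sum_l\pi_le^{s_l-D_l}\ge e^{-h-1}F\ge\frac{qa}{32e^2v}\ge\frac{qa}{240v}.\qquad∎$$

## Appendix C. Proof of the Lower Bound on the Leading Term

### C.1 Preliminary Analysis

This appendix and the next use Theorem 1 of Abbasi-Yadkori et al. (2011) in the following form. Let $x_l$ be predictable vectors in the unit ball of $\mathbb R^k$, let $z_l$ be conditionally $s$-sub-Gaussian, and let $\nu'\ge1$. With probability at least $1-\delta$, for all $t$,
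$$\Big\|\sum_{l\le t}z_lx_l\Big\|_{(\nu'I+\sum_{l\le t}x_lx_l^\top)^{-1}}\le s\sqrt{k\log(1+t)+2\log(1/\delta)}.\tag{18}$$
The reward noise is $1$-sub-Gaussian because $\dot\mu\le1$. Define
$$\eta_t=\sum_{l\le t}\big(Y_l-\mu(X_l^\top\theta^*)\big)X_l-\lambda\theta^*.$$
For $\theta=\theta_t^j$, write $\phi=\theta-\theta^*$ and $\zeta=\xi_t^j+\eta_t$. Then (1) reads
$$\lambda\phi+\sum_{l\le t}\big(\mu(X_l^\top\theta)-\mu(X_l^\top\theta^*)\big)X_l=\zeta.\tag{19}$$

### C.2 Regret Analysis

*Proof of Theorem 2.* Let $N=\nu+\tau$ and $u=\mu_0^{-1}(2/\kappa)\in[-L,-1]$. For a constant $c_1\le1/2$ chosen below, put
$$\varepsilon=\sqrt{\frac N{\kappa T}},\qquad\Delta=c_1\sigma\sqrt{\frac\kappa T},\qquad\beta=\Delta+\varepsilon|u|.$$
The hypotheses give $\varepsilon\le\beta\le1/2$. Take $\theta^*=(1,u)$ and the arms
$$0,\qquad x_1=e_1,\qquad x_2=e_2,\qquad x_3=(1-\beta)e_1-\varepsilon e_2.$$
Their scores are $0$, $1$, $u$ and $1-\Delta$. So $x_1$ is optimal, and every other arm has gap at least $\Delta/6$.

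Fix $t\ge\tau$ and let $n_k$ count the pulls of $x_k$. Put $f_k=n_k(\mu(x_k^\top\theta)-\mu(x_k^\top\theta^*))$. If $f_k$ is nonzero, it has the sign of $x_k^\top\phi$, and $|f_k|\le n_k|x_k^\top\phi|$. Equation (19) becomes
$$\lambda\phi_1+f_1+(1-\beta)f_3=\zeta_1,\qquad\lambda\phi_2+f_2-\varepsilon f_3=\zeta_2.\tag{20}$$

Let $g_1,g_2$ be the diagonal entries of $G_t$. By (2), $g_i\ge N/4$. Also $\varepsilon^2g_1\le2N$ and $g_2\le2N+n_2$. Apply (18) to each coordinate, and a Gaussian tail bound to $Z_0^j$. With probability at least $1-1/(3T)$, for all $\tau\le t<T$ and $i=1,2$,
$$|\eta_{t,i}|\le C_3\sigma\sqrt{g_i},\qquad|\xi_{t,i}^{j_{t+1}}|\le C_3\sigma\sqrt{g_iL}.\tag{21}$$
Here we used $L\le\sigma^2$ and $\lambda L\le\sigma\sqrt N$. No union bound over models is needed, because $j_{t+1}$ is independent of $\mathcal F_t$.

**Step 1: $x_2$ is pulled $\mathcal O(N)$ times.** Suppose the selected model chooses $x_2$. It prefers $x_2$ to the zero arm, so $\theta_2\ge0$, $\phi_2>0$ and $f_2\ge n_2/4$. If $f_3>0$, then $\phi_1>0$, and the first equation in (20) gives $f_3\le2|\zeta_1|$. The second equation and (21) now give
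$$n_2/4\le|\zeta_2|+2\varepsilon|\zeta_1|=\mathcal O\big(\sigma\sqrt{L(N+n_2)}\big).$$
Since $\sigma^2L\le N$ and $\tau\le N$, we have $n_2\le C_4N$ throughout, for some $C_4\ge1$ independent of $c_1$. Set $c_1=1/(16C_4)$.

**Step 2: a condition under which a model avoids $x_1$.** Call a model *misled* if $\zeta_1\le0$ and $\zeta_2\le-\sigma\sqrt N$. Suppose a misled model scores $x_1$ at least as high as $x_3$. This means
$$x_3^\top\phi\le\phi_1+\Delta,\quad\text{or equivalently}\quad-\varepsilon\phi_2\le\beta\phi_1+\Delta.\tag{22}$$
By the first equation in (20), $\phi_1$ and $x_3^\top\phi$ are not both positive. Hence $x_3^\top\phi\le\Delta$, and $\varepsilon f_3\le\varepsilon T\Delta=c_1\sigma\sqrt N$. The second equation gives $\lambda\phi_2+f_2\le-\sigma\sqrt N/2$, so $\phi_2<0$.

On $(-\infty,u]$ we have $\dot\mu\le3/\kappa$. Using $\lambda\le N/\kappa$,
$$-\varepsilon\phi_2\ge\frac{\varepsilon\sigma\sqrt N/2}{\lambda+3n_2/\kappa}\ge\frac\sigma{8C_4}\sqrt{\frac\kappa T}=2\Delta.$$
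Now (22) gives $\phi_1>0$. Then $x_3^\top\phi=(1-\beta)\phi_1-\varepsilon\phi_2>0$ as well, a contradiction. So a misled model never pulls $x_1$.

**Step 3: many models are misled.** By (21), a model is misled if $\xi_{t,i}^j\le-(C_3+2)\sigma\sqrt{g_i}$ for $i=1,2$.

Fix $\mathcal O(T^3)$ matrices so that every possible $G_t$ has one of them, $M$, with $G_t\preceq M\preceq G_t+I$. The off-diagonal entry of $G_t$ has absolute value $\varepsilon(1-\beta)n_3\le2\sqrt{g_1g_2/\kappa}$. Since $\kappa$ and $N\ge L^2$ are large, the corresponding $M$ has correlation at most $1/2$ in absolute value.

For each such $M$, Lemma 1(b) shows that the events
$$\{\Xi_i^j\le-(C_3+3)\sigma\sqrt{M_{ii}}\ \text{ for }i=1,2\}$$
are independent over $j$. Each has probability at least $4p$, for a universal $p\in(0,1/4]$. By Hoeffding's inequality and a union bound over $t$ and $M$, with probability at least $1-1/(3T)$, at least $2pm$ of these events always occur, and at most $pm$ models have $\|U^j\|>\sqrt N/2$. By Lemma 1(a), at least $pm$ models are then misled at every time $\tau\le t<T$.

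By (2), the warm-up contains at least $\tau/4$ suboptimal pulls. By (8), with a further failure probability of $1/(3T)$, the later rounds contain at least $p(T-\tau)/2-\mathcal O(L)$. The total is at least $pT/4$, so $R(T)\ge pT\Delta/24$. ∎

## Appendix D. Proof of the Regret Upper Bound

### D.1 Technical Lemma

**Lemma 4 (Janz et al., 2026, Corollary 5.6, in the form used by Sun et al., 2025).** Let $\nu\ge80$, $T\ge\max\{2,d\}$, $\delta\in(0,1/4)$ and $m\ge2000d\log(T/\delta)$. Suppose that each $X_l$ lies in the unit ball and is chosen before $(Z_l^j)_j$ is drawn. With probability at least $1-\delta$, for all $t<T$ and all $u\in\mathbb R^d$, at least $m/10$ models satisfy $u^\top\xi_t^j\ge\sigma\|u\|_{G_t}/40$.

### D.2 Regret Analysis

*Proof of Theorem 3.* We use the notation of (19). Let $\dot\mu_l=\dot\mu(X_l^\top\theta^*)$ and $H_t=\lambda I+\sum_{l\le t}\dot\mu_lX_lX_l^\top$. Then $G_t/\kappa\preceq H_t\preceq G_t$.

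By (18) and a Gaussian norm bound for $Z_0^j$, with probability at least $1-2\delta$, for all $t\le T$ and all $j$,
$$\|\xi_t^j\|_{G_t^{-1}}\le5\sigma\sqrt{d\ell},\qquad\|\eta_t\|_{G_t^{-1}}\le\sqrt{3d\ell}+S\sqrt{\lambda/\kappa}\le\sigma/80.$$
Work on this event and on the event of Lemma 4. Fix $\tau\le t<T$ and drop the index $t$. We have $\|\zeta\|_{H^{-1}}\le B:=6\sigma\sqrt{\kappa d\ell}$. By (2), every arm has $\|x\|_{H^{-1}}\le h:=\sqrt{2d\kappa/\tau}$. Note that $4h^2B^2=\tau_0/\tau\le1$.

**Concentration.** Let $D=\max_{x\in\mathcal X}|x^\top\phi|$. Self-concordance gives $e^{-|s|}\le\dot\mu(u+s)/\dot\mu(u)\le e^{|s|}$, and hence $s(\mu(u+s)-\mu(u))\ge\dot\mu(u)s^2/(1+|s|)$. Taking the inner product of (19) with $\phi$ yields $\|\phi\|_H\le(1+D)B$. Thus $D\le(1+D)hB\le(1+D)/2$. For every model it follows that
$$D\le1,\qquad\|\phi\|_H\le2B,\qquad D\le2hB.\tag{23}$$

**Optimism.** For $|s|\le1$ we have $|\mu(u+s)-\mu(u)-\dot\mu(u)s|\le\dot\mu(u)s^2$. So (19) gives $H\phi=\xi^j+\eta-r$, where for every vector $w$,
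$$|w^\top r|\le\sum_l\dot\mu_l|w^\top X_l|(X_l^\top\phi)^2\le D\|\phi\|_H\|w\|_H\le4hB^2\|w\|_H.$$
Take $w=H^{-1}X^*$, so that $\|w\|_H\le\min\{h,\|w\|_G\}$. By Lemma 4, at least $m/10$ models satisfy
$$X^{*\top}\phi\ge\frac\sigma{80}\|w\|_G-4hB^2\|w\|_H\ge-\chi,\qquad\chi:=\frac{\tau_0}\tau\mathbb 1\{\tau<\tau_1\}.$$
Here we used that $4hB^2\le\sigma/80$ when $\tau\ge\tau_1$. Call these models *optimistic*.

**Summation.** Let $x^j$ be the arm that model $j$ would pull. For any $j$ and any optimistic $j'$, (23) gives
$$X^{*\top}\theta^*-\chi\le(x^{j'})^\top\theta^{j'}\le(x^{j'})^\top\theta^j+4B\|x^{j'}\|_{H^{-1}}\le(x^j)^\top\theta^*+2B\|x^j\|_{H^{-1}}+4B\|x^{j'}\|_{H^{-1}}.$$
Since $D\le1$, every $x^j$ has true score within $2$ of the optimal score. On this range, $\dot\mu$ is within a factor $e^2$ of $\dot\mu_*$.

Put $W_{t+1}=\sqrt{\dot\mu_{t+1}}\,\|X_{t+1}\|_{H_t^{-1}}\in[0,1]$. Taking $j=j_{t+1}$ and averaging over the optimistic $j'$, the regret of round $t+1$ is at most
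$$e^2\chi+e^3B\sqrt{\dot\mu_*}\,\big(2W_{t+1}+40\,\mathbb E[W_{t+1}\mid\mathcal F_t]\big).$$
The identity $\det H_{t+1}=(1+W_{t+1}^2)\det H_t$ gives $\sum_tW_t^2\le2d\log(1+T)$, and so $\sum_tW_t\le\sqrt{2dT\ell}$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the sum of the conditional means exceeds $\sum_tW_t$ by at most $\sqrt{T\ell}$. Each warm-up round costs at most $2S$. Adding these terms proves the theorem. ∎
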